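# Efficient estimation at almost parametric rates: from ellipses to arbitrary convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pchelintsev, Pergamenshchikov and Povzun found the exact asymptotic minimax risk in continuous time regression with Lévy noise on ellipses with exponential coefficients, where the rate is almost parametric. We study how far this result extends when the ellipse is replaced by an arbitrary infinite-dimensional compact convex class. Write the minimax risk at noise level $\varepsilon$ as $\varepsilon^2N(\varepsilon)$. We prove that if $N$ is slowly varying, then the fixed point of the local Gaussian width gives the minimax risk with asymptotic constant one, and the constrained least squares estimator is efficient. This can fail at power rates arbitrarily close to $\varepsilon^2$.

Linear estimators, under Gaussian noise or vanishing jumps, have a different boundary. If $\ln N\le (c+o(1))|\ln\varepsilon|^{1/2}$, they lose at most the factor $e^{c^2/4}$. This holds in geometric mean over the noise levels, and in the ordinary limit under a regularity condition. A multi-path channel with unknown delays attains this factor. Similar channels with $\ln N\sim c|\ln\varepsilon|^\beta$, $1/2<\beta<1$, make the loss infinite while least squares remains efficient.

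**Keywords** Regression model · Lévy process · Asymptotic efficiency · Convex class · Least squares · Linear minimax risk · Gaussian width

## 1 Introduction

### 1.1 Problem

We observe the process
$$
\mathrm dy_t=S(t)\,\mathrm dt+\varepsilon\,\mathrm d\xi_t,\qquad 0\le t\le1, \tag{1}
$$
where $\xi$ is the Lévy noise described in Sect. 2. The signal $S$ belongs to a known class $\Theta\subset\mathcal L_2[0,1]$. **Throughout, $\Theta$ is compact, convex and infinite-dimensional.** No symmetry and no relation to a basis is assumed. We put
$$
\mathcal R(\widetilde S,S)=\mathbf E_S\|\widetilde S-S\|^2,\qquad
R(\varepsilon)=\inf_{\widetilde S}\sup_{S\in\Theta}\mathcal R(\widetilde S,S),\qquad
N(\varepsilon)=\frac{R(\varepsilon)}{\varepsilon^2},
$$
the infimum being over all estimators. An estimator is *efficient* if its maximal risk is $(1+o(1))R(\varepsilon)$ as $\varepsilon\to0$. We ask when slow growth of $N$, with no other information on the shape of $\Theta$, determines an efficient estimator.

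### 1.2 Motivations

Pinsker (1980) showed that linear filters are efficient on ellipses in Gaussian white noise. Pchelintsev et al. (2022) treated the model (1) on the ellipses
$$
\sum_{j\ge1}e^{2\kappa j^\alpha}\theta_j^2\le\mathbf r,\qquad 0<\alpha<1, \tag{2}
$$
where $\theta_j$ are the Fourier coefficients of $S$. They proved that $N(\varepsilon)\sim(|\ln\varepsilon|/\kappa)^{1/\alpha}$, exhibited an efficient linear estimator, and applied this almost parametric rate to multi-path channels with known orthonormal signals. If the delays in a channel are unknown, however, the natural class is the convex hull of a curve. Pinsker's prior is not available for such a class.

Exact constants are known for other classes of special form, such as classes of analytic functions (Golubev et al. 1996; Guerre and Tsybakov 1998). For general convex classes, the geometric results that we know hold up to multiplicative factors. Neykov (2022) expressed the minimax risk through local entropy. Chatterjee (2014) described the error of least squares through local Gaussian widths and showed that it need not have the minimax order. Birgé and Massart (1993) and Prasadan and Neykov (2024) gave conditions under which it does. Pathak and Zhivotovskiy (2026) and Khribch and Chérief-Abdellatif (2026) compared Gaussian widths with risks integrated over the noise level.

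Linear estimators are within a factor $1.25$ of minimax on orthosymmetric, quadratically convex sets, and can be arbitrarily inefficient on $\ell_1$ bodies (Donoho et al. 1990). Near-optimality on a wider family of sets was proved by Juditsky and Nemirovski (2018).

### 1.3 Main contributions

We prove two non-asymptotic lower bounds and delimit each by examples.

The first bound shows that slow variation of $N$ is enough for efficiency of the least squares estimator on $\Theta$. In this case the usual critical radius of that estimator gives the exact asymptotic minimax risk. The hypothesis is equivalent to a geometric condition on $\Theta$. It cannot be replaced by any upper bound on $N$ that tends to infinity, although the bound $N=\varepsilon^{-o(1)}$ gives the conclusion at most noise levels.

The second bound compares linear estimators with all estimators. Under a regularity condition on $N$, linear estimators are efficient on every convex class with $\ln N=o(|\ln\varepsilon|^{1/2})$. When $\ln N\sim c|\ln\varepsilon|^{1/2}$, their largest possible loss under that condition is exactly $e^{c^2/4}$. The extremal class is a multi-path channel, and we compute its minimax risk.

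To our knowledge, both the general efficiency theorem and this boundary are new even for Gaussian noise.

### 1.4 Organization of the paper

Sections 2 and 3 introduce the conditions and the estimators. The general theorems are stated in Sect. 4, and the examples in Sects. 5 and 6. Two prior distributions are defined in Sect. 7 and studied in Sect. 8. The theorems are proved in Sect. 9. Standard auxiliary facts are collected at the end.

## 2 Main conditions

As in Pchelintsev et al. (2022), the noise is
$$
\xi_t=W_t+z_t,\qquad z_t=x\mathbf 1_{\{|x|\le\varrho\}}*(\mu-\widetilde\mu)_t .
$$
Here $W$ is a standard Brownian motion, and $\mu$ is an independent Poisson measure with compensator $\widetilde\mu=\mathrm dt\,\Pi(\mathrm dx)$, where $\Pi(x^2)<\infty$. We set $\varkappa^2=\mathbf Ez_1^2\le\Pi(x^2)$. The threshold $\varrho\in(0,\infty]$ may depend on $\varepsilon$. The assumption $\varrho\to0$ of that paper, which gives $\varkappa\to0$, is needed here only to interpret the results on linear estimators.

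**Lemma 1** *The risk $R(\varepsilon)$ is the same as for $\xi=W$. The function $R$ is non-decreasing, $N$ is non-increasing, and both are positive and continuous. As $\varepsilon\to0$, $R\to0$ and $N\to\infty$.*

Let $Z(f)=\int_0^1f\,\mathrm dW$ and $\Theta(S,r)=\{f\in\Theta:\|f-S\|\le r\}$. The local Gaussian width and the corresponding dimension are
$$
w(r)=\sup_{S\in\Theta}\mathbf E\sup_{f\in\Theta(S,r)}Z(f-S),\qquad D(r)=\frac{w^2(r)}{r^2}.
$$
Suprema of processes are taken over countable dense subsets. The function $w$ is non-decreasing and, by convexity, $D$ is non-increasing. Hence $D$ is either identically infinite, or finite and continuous.

We use three versions of the assumption that the rate is almost parametric.

$\mathbf C_0$) $\ln N(\varepsilon)=o(|\ln\varepsilon|)$ *as* $\varepsilon\to0$.

$\mathbf C_1$) $N$ *is slowly varying:* $N(\varepsilon/2)/N(\varepsilon)\to1$ *as* $\varepsilon\to0$.

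$\mathbf C_2$) $D$ *is finite and slowly varying:* $D(r/2)/D(r)\to1$ *as* $r\to0$.

By monotonicity, the factor $2$ may be replaced by any fixed factor greater than one. We say that $a(\varepsilon)\to1$ *in logarithmic density* if, for every $\gamma>0$, the set $\{t\in[0,T]:|a(e^{-t})-1|>\gamma\}$ has Lebesgue measure $o(T)$. The letter $C$ denotes absolute constants.

## 3 Estimation procedures

We first remove the jumps, modifying the transformation used by Pchelintsev et al. (2022, Remark 1) so that $\Pi$ is not needed. Put $J_t^m=\sum_{s\le t}\Delta y_s\mathbf 1_{\{|\Delta y_s|>1/m\}}$. After compensation by a non-random linear function of $t$, these sums converge almost surely to $\varepsilon z_t$. Therefore
$$
y^\circ_t:=\lim_{m\to\infty}\big(y_t-J_t^m+tJ_1^m\big)=\int_0^tS(s)\,\mathrm ds+\varepsilon W_t+\varepsilon tz_1 . \tag{3}
$$

Suppose that $Z$ has a version that is continuous on $\Theta$. We then say briefly that *$Z$ is continuous*. Such a version is almost surely affine, and $D$ is finite. The least squares estimator is
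$$
\widehat S=\arg\max_{f\in\Theta}\Big(2\int_0^1f\,\mathrm dy^\circ-\|f\|^2\Big),
\qquad \widehat R(\varepsilon)=\sup_{S\in\Theta}\mathcal R(\widehat S,S). \tag{4}
$$
The maximizer exists and is unique by compactness and strict concavity. It uses none of $\varepsilon$, $\varrho$ and $\Pi$. The *critical radius* $r_\varepsilon$ is the unique positive root of
$$
r^2=\varepsilon w(r),\qquad\text{equivalently}\qquad r^2=\varepsilon^2D(r). \tag{5}
$$

By a *linear* estimator we mean $f_0+\sum_j\big(\int_0^1\varphi_j\,\mathrm dy\big)\Gamma\varphi_j$, where $(\varphi_j)$ is an orthonormal basis, $f_0\in\mathcal L_2[0,1]$, and $\Gamma$ is any Hilbert–Schmidt operator. Its risk is
$$
\|f_0+\Gamma S-S\|^2+(1+\varkappa^2)\,\varepsilon^2\operatorname{tr}\Gamma\Gamma^* . \tag{6}
$$
Let $\varepsilon^2L(\varepsilon)$ be the minimax risk among linear estimators when $\varkappa=0$. For general $\varkappa$, this risk lies between $\varepsilon^2L$ and $(1+\varkappa^2)\varepsilon^2L$. Thus $L/N\ge1$ is the asymptotic loss of the best linear estimator if the noise is Gaussian or if $\varrho\to0$.

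For a non-negative trace class operator $A$, write
$$
\mathbf d(A)=\operatorname{tr}A(I+A)^{-1}.
$$
The following duality is standard. We include its proof at the end.

**Lemma 2** *One has $L(\varepsilon)=\max_Q\mathbf d(\Sigma_Q/\varepsilon^2)$, where $Q$ ranges over the probability measures on $\Theta$ and $\Sigma_Q$ is the covariance operator of $Q$.*

In particular, $L$ is non-increasing, while $\varepsilon^2L$ is non-decreasing and bounded. So $L$ is continuous and $L(\infty)=0$.

## 4 Main results

We begin with the lower bound.

**Theorem 1** *There are absolute constants $\eta_0,C>0$ with the following property. Let $0<\eta\le\eta_0$, and let $\varepsilon>0$ satisfy*
$$
N(\varepsilon)\ge1/\eta,\qquad N(\varepsilon e^{-u})\le e^{\eta(1+u)}N(\varepsilon)\quad\text{for all }u\ge0. \tag{7}
$$
*Then $Z$ is continuous and*
$$
R(\varepsilon)\ge\Big(1-C\sqrt{\eta|\ln\eta|}\Big)\,r_\varepsilon^2 .
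$$

The matching upper bound is a form of the known fixed point bound for least squares (see Chatterjee 2014; Prasadan and Neykov 2024).

**Theorem 2** *If $Z$ is continuous, then $\widehat R(\varepsilon)\le\big(r_\varepsilon+(1+\varkappa)\varepsilon\big)^2$ for all $\varepsilon>0$.*

Together these bounds give the efficiency theorem.

**Theorem 3** *Conditions $\mathbf C_1$) and $\mathbf C_2$) are equivalent. Under either of them, $Z$ is continuous and*
$$
\frac{R(\varepsilon)}{r_\varepsilon^2}\to1,\qquad \frac{\widehat R(\varepsilon)}{R(\varepsilon)}\to1\qquad\text{as }\varepsilon\to0. \tag{8}
$$
*Under $\mathbf C_0$) alone, $Z$ is continuous and (8) holds in logarithmic density.*

**Remark 1** If $N(\varepsilon)\sim a\varepsilon^{-\gamma}$ with $a>0$ and a small $\gamma>0$, then (7) holds eventually with $\eta=2\gamma$. Hence $\limsup\widehat R/R\le1+C\sqrt{\gamma|\ln\gamma|}$, whatever the shape of $\Theta$. We do not know the best order in $\gamma$.

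The second lower bound concerns linear estimators and needs no growth condition.

**Theorem 4** *For every $\varepsilon>0$,*
$$
N\bigg(\frac{\varepsilon}{22\sqrt{1+L(\varepsilon)}}\bigg)\ge L(\varepsilon). \tag{9}
$$
*Consequently, with $\Lambda=\ln(1+L(\varepsilon))$,*
$$
\int_\varepsilon^\infty\ln\frac{1+L(s)}{1+N(s)}\,\frac{\mathrm ds}{s}\le\frac{\Lambda^2}{4}+\Lambda\ln22 . \tag{10}
$$

**Theorem 5** *Let $0\le c<\infty$.*

*(i) If $\limsup_{\varepsilon\to0}|\ln\varepsilon|^{-1/2}\ln N(\varepsilon)\le c$, then*
$$
\limsup_{T\to\infty}\frac1T\int_0^T\ln\frac{L(e^{-t})}{N(e^{-t})}\,\mathrm dt\le\frac{c^2}4 .
$$
*In particular, if $c=0$, then $L/N\to1$ in logarithmic density.*

*(ii) Suppose that $\ln N(e^{-t})$ or $\ln L(e^{-t})$ equals $F(t)+o(1)$ as $t\to\infty$, where $F$ is continuously differentiable and $(F^2)'(t)\to c^2$. Then*
$$
\limsup_{\varepsilon\to0}\frac{L(\varepsilon)}{N(\varepsilon)}\le e^{c^2/4}.
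$$

Theorem 7 below shows that the constant $1/4$ is best possible in (10) and in both parts of Theorem 5.

## 5 Examples

### 5.1 Logarithmic rates

Suppose that $L(\varepsilon)\sim a|\ln\varepsilon|^\nu$ with $a,\nu>0$. Theorem 5(ii) applies with $F(t)=\ln a+\nu\ln t$ and $c=0$. Together with Theorem 3 it gives
$$
R(\varepsilon)\sim\widehat R(\varepsilon)\sim\varepsilon^2L(\varepsilon)\sim a\,\varepsilon^2|\ln\varepsilon|^\nu .
$$
Thus the exact asymptotics found for the ellipses (2) holds for every compact convex class with the same asymptotic linear risk.

**Remark 2** This includes the ellipses (2) with $\alpha\ge1$. Pchelintsev et al. (2022, Remark 10 and Sect. 10) state that efficiency fails for $\alpha=1$. In fact only their sufficient condition fails. This point is not new: in white noise, Pinsker's theorem holds for every compact ellipse (see Johnstone 2019, Chap. 5; Allard 2025, Sect. 3).

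### 5.2 Limits of the efficiency theorem

**Theorem 6** *Let $\xi=W$.*

*(i) For every $0<\gamma<1$ there is a class $\Theta$, on which $Z$ is continuous, such that $N(\varepsilon)\asymp\varepsilon^{-\gamma}$ and $\liminf_{\varepsilon\to0}\widehat R/R>1$.*

*(ii) Let $h(\varepsilon)\to\infty$ as $\varepsilon\to0$. There is a class $\Theta$, on which $Z$ is continuous, such that $N(\varepsilon)\le h(\varepsilon)$ for small $\varepsilon$, but $\limsup\widehat R/R>1$ and $\limsup L/N>1$.*

So $\mathbf C_0$) cannot be relaxed to a power bound. Moreover, the exceptional noise levels in Theorems 3 and 5(i) cannot be removed by a stronger upper bound on $N$.

## 6 Multi-path channels with unknown delays

Fix $c>0$ and $0<\beta<1$, and consider the smooth periodic pulse
$$
\Psi(t)=2\sum_{j\ge1}b_j\cos(2\pi jt),\qquad b_j=\exp\big\{-(c^{-1}\ln j)^{1/\beta}\big\}.
$$
The received signal is
$$
S(t)=\sum_{i=1}^q\theta_i\Psi(t-\tau_i),\qquad\sum_{i=1}^q|\theta_i|\le1 .
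$$
The number of paths $q$, the gains $\theta_i$ and the delays $\tau_i$ are unknown, and the goal is to estimate $S$. Let $\Theta$ be the closure of the set of these signals. It is the closed convex hull of the compact set $\{\pm\Psi(\cdot-\tau)\}$, so it is compact. It is infinite-dimensional because all $b_j$ are positive.

**Theorem 7** *For this class, let $u=u_\varepsilon>0$ solve $u+cu^\beta/2=|\ln\varepsilon|$. As $\varepsilon\to0$,*
$$
R(\varepsilon)\sim\widehat R(\varepsilon)\sim2\varepsilon^2e^{cu^\beta},\qquad L(\varepsilon)\sim2e^{c|\ln\varepsilon|^\beta}.
$$
*Consequently,*
$$
\lim_{\varepsilon\to0}\frac{L(\varepsilon)}{N(\varepsilon)}=
\begin{cases}1,&0<\beta<1/2,\\ e^{c^2/4},&\beta=1/2,\\ \infty,&1/2<\beta<1.\end{cases}
$$

For $\beta=1/2$, both parts of Theorem 5 apply, with $F(t)=c\sqrt t$, and both are equalities.

## 7 Prior distributions

Call a set *$\rho$-separated* if distinct points are at distance greater than $\rho$. For $0<\rho\le r$, let $M(r,\rho)$ be the largest cardinality of a $\rho$-separated subset of one of the sets $\Theta(S,r)$, $S\in\Theta$. The first prior, $Q_1$, is uniform on a subset attaining this cardinality.

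For the second prior, take $x_0,\dots,x_k\in\Theta$. Let $\omega_1,\dots,\omega_k$ be independent with density $2k\sin^2(\pi kv)$ on $[0,1/k]$. We define $Q_2$ as the law of
$$
x_0+\sum_{i=1}^k\omega_i(x_i-x_0).
$$
This is a convex combination, so $Q_2$ is supported on $\Theta$ without truncation. We associate with it the operator
$$
A=\sum_{i=1}^k(x_i-x_0)\otimes(x_i-x_0). \tag{11}
$$

## 8 Properties of the prior distributions

By Lemma 1, we may take Gaussian noise in this section. The first two propositions bound $\ln M(r,\rho)$ from below and from above. In both, a dimension multiplies $\ln(r/\rho)$ with coefficient one. The other constants become negligible when $r/\rho$ is large.

Proposition 1 combines Gordon's inequality with the classical device of measuring a convex set by the volumes of its Gaussian images (cf. Tsirelson 1985).

**Proposition 1** *Let $D$ be finite, let $0<\rho\le r$, and let $k$ be an integer with $1\le k<D(r)$. Then*
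$$
\ln M(r,\rho)\ge k\ln\bigg(\frac r\rho\cdot\frac{\sqrt{D(r)}-\sqrt k}{4\sqrt{D(\rho)}}\bigg).
$$

**Proof** Choose $S\in\Theta$ and a polytope $K$ with $S\in K\subset\Theta(S,r)$, such that $w_K=\mathbf E\max_{f\in K}Z(f-S)$ exceeds $r\sqrt k$. We can make $w_K$ arbitrarily close to $w(r)$. Translate so that $S=0$, and identify the span of $K$ with $\mathbb R^d$. Let $G$ be a $k\times d$ matrix with independent standard normal entries, and let $v_k$ be the volume of the unit ball of $\mathbb R^k$.

The convex set $GK$ contains the centred ball of radius $\min_{|a|=1}\max_{x\in K}\langle a,Gx\rangle\ge0$. By Lemma 3 and Jensen's inequality,
$$
\mathbf E\operatorname{vol}(GK)\ge v_k\big(w_K-r\sqrt k\big)^k . \tag{12}
$$

Let $(x_i)$ be a maximal $\rho$-separated subset of $K$. It has at most $M(r,\rho)$ points, and the sets $K_i=\{x\in K:|x-x_i|\le\rho\}$ cover $K$. The set $GK_i$ lies in a ball of radius $U_i=\max_{x\in K_i}|G(x-x_i)|$. Lemma 3 gives $\mathbf EU_i\le w(\rho)+\rho\sqrt k$.

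Since $U_i$ is a $\rho$-Lipschitz function of $G$, Gaussian concentration gives $\mathbf P(U_i>\mathbf EU_i+\rho s)\le e^{-s^2/2}$. Hence $\mathbf E(U_i-\mathbf EU_i)_+^{2k}\le\rho^{2k}2^kk!\le(2k\rho^2)^k$. As $k<D(r)\le D(\rho)$, we get
$$
(\mathbf EU_i^k)^{1/k}\le w(\rho)+(1+\sqrt2)\rho\sqrt k\le4w(\rho).
$$
Thus $\mathbf E\operatorname{vol}(GK)\le M(r,\rho)\,v_k(4w(\rho))^k$. Compare this with (12) and let $w_K\to w(r)$. □

The next proof uses the identity of Guo et al. (2005) between information and integrated Bayes risk. For recent uses of this identity in the study of Gaussian suprema, see Khribch and Chérief-Abdellatif (2026) and the work of Zadik discussed there.

**Proposition 2** *If $0<\rho\le r$ and $4R(\sigma)<\rho^2$, then*
$$
\Big(1-\frac{4R(\sigma)}{\rho^2}\Big)\ln M(r,\rho)\le N(\sigma)\Big(\ln\frac r{\sqrt{R(\sigma)}}+\frac12\Big)+\ln2 .
$$

**Proof** Let $B(s)$ be the Bayes risk of $Q_1$ at noise level $s$, and let $\mathcal I(s)$ be the mutual information between the signal and the observation. The prior has finite support, so the problem is finite-dimensional. The identity of Guo et al. reads
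$$
\mathcal I(\sigma)=\int_\sigma^\infty B(s)s^{-3}\,\mathrm ds .
$$
For $s\ge\sigma$ we have $B(s)\le R(s)\le s^2N(\sigma)$. Also $B(s)\le r^2$. Splitting the integral at $s=r/\sqrt{N(\sigma)}\ge\sigma$, we obtain
$$
\mathcal I(\sigma)\le N(\sigma)\Big(\ln\frac r{\sqrt{R(\sigma)}}+\frac12\Big).
$$
Now select the support point nearest to the posterior mean. By Markov's inequality, it differs from the signal with probability $p\le4R(\sigma)/\rho^2$. Fano's inequality $\mathcal I(\sigma)\ge(1-p)\ln M(r,\rho)-\ln2$ completes the proof. □

We turn to $Q_2$.

**Proposition 3** *For any $x_0,\dots,x_k\in\Theta$ and $\sigma>0$, the operator (11) satisfies*
$$
N(\sigma)\ge\mathbf d\big(A/(2\pi k\sigma)^2\big).
$$

**Proof** Let $V$ be the Gram matrix of the vectors $x_i-x_0$. The Fisher information of the observation about $\omega$ is $\sigma^{-2}V$. The prior density of $\omega$ vanishes on the boundary of its support and has Fisher information $(2\pi k)^2I$. The matrix van Trees inequality (Van Trees 1968; Gill and Levit 1995) gives, for the posterior mean $\widehat\omega$,
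$$
\mathbf E(\widehat\omega-\omega)(\widehat\omega-\omega)^\top\ge\big(\sigma^{-2}V+(2\pi k)^2I\big)^{-1}.
$$
The Bayes risk of $Q_2$ equals $\mathbf E(\widehat\omega-\omega)^\top V(\widehat\omega-\omega)$. It is therefore at least $\sigma^2\mathbf d(V/(2\pi k\sigma)^2)$. Finally, $V$ and $A$ have the same non-zero eigenvalues. □

It remains to replace an arbitrary prior by few points without any loss in $\mathbf d$. We average elementary symmetric functions, an idea from volume sampling in optimal design (Nikolov et al. 2019; Dereziński et al. 2020).

**Proposition 4** *Let $Q$ be a probability measure on $\Theta$ with mean $x_0$. Put $n=\mathbf d(\Sigma_Q/\varepsilon^2)$, $\ell=\lfloor n\rfloor+1$ and $k=6\ell$. There are $x_1,\dots,x_k\in\Theta$ for which*
$$
\mathbf d\big(A/(3\ell\varepsilon^2)\big)\ge n .
$$

**Proof** By scaling, take $\varepsilon=1$. For a non-negative trace class operator $H$, write $\det(I+sH)=\sum_{j\ge0}e_j(H)s^j$. Logarithmic differentiation at $s=1$ gives
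$$
\mathbf d(H)=\frac{\sum_jje_j(H)}{\sum_je_j(H)} . \tag{13}
$$
Put $e_j=e_j(\Sigma_Q)$ and $u_j=(j-n)e_j$, so that $\sum_ju_j=0$.

We first bound the tail of this series. Set $q_j=(j+1)e_{j+1}/e_j$, with $q_j=0$ when $e_j=0$. By Newton's inequalities $je_j^2\ge(j+1)e_{j-1}e_{j+1}$, the sequence $(q_j)$ is non-increasing. The distribution $p_j=e_j/\sum_ie_i$ has mean $n$, and $\sum_jq_jp_j=n$. For $j+1>n$, Markov's inequality therefore gives
$$
n\ge q_j\sum_{i\le j}p_i\ge q_j\Big(1-\frac n{j+1}\Big).
$$
This means that $u_{j+1}\le ne_j$. For $j\ge3\ell$ we have $n\le(j-n)/2$, so $u_{j+1}\le u_j/2$. Hence
$$
\sum_{j>3\ell}u_j\le u_{3\ell}. \tag{14}
$$

Now draw $x_1,\dots,x_k$ independently from $Q$. The number $e_j(A)$ is the sum of the principal minors of order $j$ of the Gram matrix $V$. By the Cauchy–Binet formula in an eigenbasis of $\Sigma_Q$, each of these minors has expectation $j!\,e_j$. Thus
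$$
\mathbf Ee_j\Big(\frac A{3\ell}\Big)=c_je_j,\qquad c_j=\frac{k(k-1)\cdots(k-j+1)}{(3\ell)^j}\ge0 .
$$
For $j\le k$ we have $c_{j+1}/c_j=(6\ell-j)/(3\ell)$. So $c_j$ is non-decreasing for $j\le3\ell$, and
$$
c_{3\ell}\ge c_{\ell+2}\ge\tfrac53\cdot\tfrac43\,c_\ell\ge2c_\ell .
$$
Also, $u_j\le0$ for $j<\ell$ and $u_j\ge0$ for $j\ge\ell$. Using (14), we get
$$
\mathbf E\sum_j(j-n)e_j\Big(\frac A{3\ell}\Big)=\sum_jc_ju_j\ge c_\ell\Big(\sum_{j<3\ell}u_j+2u_{3\ell}\Big)\ge c_\ell\sum_ju_j=0 .
$$
The sum under the expectation is therefore non-negative for some realization. By (13), this realization has the required property. □

## 9 Proofs

### 9.1 Proof of Theorem 1

Take $\eta_0\le1/4$, and write $n=N(\varepsilon)$ and $r_0=\sqrt{R(\varepsilon)}$. For $v\ge0$, condition (7) with $u=2v+1$ gives $R(\varepsilon e^{-u})\le r_0^2e^{-2v}$. By Lemma 1, there is $\sigma_v\in[\varepsilon e^{-u},\varepsilon]$ such that
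$$
R(\sigma_v)=r_0^2e^{-2v},\qquad N(\sigma_v)\le ne^{2\eta(1+v)} . \tag{15}
$$

We first bound $D$ up to a constant. Apply Proposition 2 with $r=r_0e^{-v}$, $\rho=r/2$ and $\sigma=\sigma_{v+2}$. Since $4R(\sigma)/\rho^2=16e^{-4}<1/2$, we have
$$
\ln M\big(r_0e^{-v},\,r_0e^{-v}/2\big)\le5N(\sigma_{v+2})+2\le Cne^{2\eta v}.
$$
By Lemma 4, $Z$ is continuous and, with an absolute constant $C_1$,
$$
D(r_0e^{-v})\le C_1ne^{2\eta v},\qquad v\ge0 . \tag{16}
$$

We now remove the constant $C_1$ at $v=0$. Put
$$
\lambda=|\ln\eta|,\qquad T=\sqrt{\lambda/\eta},\qquad\delta=\sqrt{\eta\lambda}=\eta T=\lambda/T .
$$
We claim that
$$
D(r_0)\le(1+C\delta)n . \tag{17}
$$
We may assume that $D(r_0)\ge n$. Let $\rho=r_0e^{-T}$ and $k=\lfloor(1-\eta)^2D(r_0)\rfloor$. Since $n\ge1/\eta$,
$$
k\ge(1-3\eta)D(r_0)\ge1,\qquad\sqrt{D(r_0)}-\sqrt k\ge\eta\sqrt n .
$$
For small $\eta_0$, Proposition 1 and (16) give
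$$
\ln M(r_0,\rho)\ge k\big((1-\eta)T-\lambda-C\big)\ge(1-C\delta)\,T\,D(r_0).
$$
On the other hand, $R(\sigma_{T+\lambda})=\eta^2\rho^2$. So Proposition 2 and (15) give
$$
\ln M(r_0,\rho)\le\frac{ne^{2\eta(1+T+\lambda)}(T+\lambda+1/2)+\ln2}{1-4\eta^2}\le(1+C\delta)\,T\,n .
$$
These two inequalities prove (17).

If $r_\varepsilon\le r_0$, the theorem is immediate. Otherwise,
$$
r_\varepsilon^2=\varepsilon^2D(r_\varepsilon)\le\varepsilon^2D(r_0)\le(1+C\delta)R(\varepsilon).\qquad\square
$$

### 9.2 Proof of Theorem 2

Put $\Delta=\widehat S-S$. Along the segment $S+a\Delta$, $0\le a\le1$, the criterion in (4) is maximal at $a=1$. Differentiating at this point and using (3), we find
$$
\|\Delta\|^2\le\varepsilon Z(\Delta)+\varepsilon|z_1|\,\|\Delta\| .
$$
Let $X=r_\varepsilon^{-1}\sup_{f\in\Theta(S,r_\varepsilon)}Z(f-S)$. Then $\varepsilon\mathbf EX\le r_\varepsilon$ by (5), and $\operatorname{Var}X\le1$ by the Gaussian Poincaré inequality. If $\|\Delta\|>r_\varepsilon$, then $S+r_\varepsilon\Delta/\|\Delta\|\in\Theta$, so $Z(\Delta)\le\|\Delta\|X$. In all cases,
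$$
\|\Delta\|\le r_\varepsilon+\varepsilon|X-\mathbf EX|+\varepsilon|z_1| .
$$
Minkowski's inequality gives the result. □

### 9.3 Proof of Theorem 3

We use throughout that $\varkappa$ is bounded and $\varepsilon=o(\sqrt{R(\varepsilon)})$.

*Assume $\mathbf C_1$).* Fix $\eta>0$. For all small $\varepsilon$ we have $N(\varepsilon/e)\le e^\eta N(\varepsilon)$, and iteration gives (7). Theorems 1 and 2, together with $R\le\widehat R$, yield (8).

It follows that $D(r_\varepsilon)\sim N(\varepsilon)$ and $r_{\varepsilon/3}/r_\varepsilon\to1/3$. Hence, for small $\varepsilon$,
$$
1\le\frac{D(r_\varepsilon/2)}{D(r_\varepsilon)}\le\frac{D(r_{\varepsilon/3})}{D(r_\varepsilon)}\to1 .
$$
Every $r$ equals $r_\varepsilon$ for $\varepsilon=r/\sqrt{D(r)}$, which tends to zero with $r$. This proves $\mathbf C_2$).

*Assume $\mathbf C_2$).* Sudakov's minoration gives $\ln M(r,r/2)\le CD(r)$. By slow variation, the series in Lemma 4 converges, so $Z$ is continuous. Write $r_0=\sqrt{R(\varepsilon)}$. Theorem 2 gives $r_\varepsilon\ge(1-o(1))r_0$, whence
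$$
N(\varepsilon)\le(1+o(1))D(r_\varepsilon)\le(1+o(1))D(r_0/2)\sim D(r_0).
$$
In particular, $D(r_0)\to\infty$.

Fix $a>2$ and $T>\ln(4a)$. Apply Propositions 1 and 2 with $\sigma=\varepsilon$, $\rho=ar_0$, $r=e^T\rho$ and $k=\lfloor(1-1/a)^2D(r)\rfloor$. Since $D(r)\sim D(\rho)\sim D(r_0)$, we obtain
$$
\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{D(r_0)}\ge\Big(1-\frac4{a^2}\Big)\Big(1-\frac1a\Big)^2\,\frac{T-\ln(4a)}{T+\ln a+1/2}.
$$
Letting $T\to\infty$ and then $a\to\infty$ shows that $N(\varepsilon)\sim D(\sqrt{R(\varepsilon)})$. By Lemma 1, $1/4\le R(\varepsilon/2)/R(\varepsilon)\le1$. So $\mathbf C_1$) holds.

*Assume $\mathbf C_0$).* The function $g(t)=\ln N(e^{-t})-\ln N(1)$ is continuous, non-decreasing and $o(t)$. Fix $\eta>0$ and put
$$
E=\{t\ge0:\ g(t+u)-g(t)>\eta u\ \text{ for some }u>0\}.
$$
For large $T$ and $t\in E\cap[0,T]$, the corresponding $u$ is at most $T$. Indeed, $u>T$ would give $g(t+u)\le g(2u)\le\eta u$. So the intervals $[t,t+u]$ lie in $[0,2T]$. By Vitali's covering lemma, they contain a disjoint subfamily whose five-fold enlargements cover $E\cap[0,T]$. This set therefore has measure at most $5g(2T)/\eta=o(T)$.

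For all large $t\notin E$, condition (7) holds at $\varepsilon=e^{-t}$. Since $\eta$ is arbitrary, Theorems 1 and 2 complete the proof. □

### 9.4 Proof of Theorem 4

Let $Q$ attain the maximum in Lemma 2. Its mean belongs to $\Theta$. Take the points of Proposition 4, with $n=L(\varepsilon)$, and apply Proposition 3 with $(2\pi k\sigma)^2=3\ell\varepsilon^2$. This gives $N(\sigma)\ge L(\varepsilon)$, where
$$
\sigma^2=\frac{\varepsilon^2}{48\pi^2\ell}\ge\frac{\varepsilon^2}{22^2(1+L(\varepsilon))}.
$$
Since $N$ is non-increasing, (9) follows.

For $0<v<\Lambda$, choose $s_v$ with $\ln(1+L(s_v))=v$. By (9) and monotonicity,
$$
\big\{s:\ \ln(1+N(s))<v<\ln(1+L(s))\big\}\subset\big(s_ve^{-v/2}/22,\ s_v\big).
$$
This interval has $\mathrm ds/s$ measure $v/2+\ln22$. Integrating over $v\in(0,\Lambda)$ and using Fubini's theorem gives (10). □

### 9.5 Proof of Theorem 5

Put $\mathbf n(t)=\ln(1+N(e^{-t}))$ and $\mathbf l(t)=\ln(1+L(e^{-t}))$. Both tend to infinity, and $\mathbf l-\mathbf n=\ln(L/N)+o(1)$. Inequality (9) reads
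$$
\mathbf l(t)\le\mathbf n(t'),\qquad t'=t+\mathbf l(t)/2+\ln22 . \tag{18}
$$

(i) By (18) and the hypothesis, $\mathbf l^2(t)\le(c^2+o(1))(t+\mathbf l(t)/2+\ln22)$. Hence $\mathbf l^2(t)\le(c^2+o(1))t$, and (10) gives the bound. The assertion for $c=0$ follows from Markov's inequality, since $L\ge N$.

(ii) We have $F\to\infty$ and
$$
F(t')-F(t)\le\frac{F^2(t')-F^2(t)}{2F(t)}\le(c^2+o(1))\,\frac{\mathbf l(t)}{4F(t)} . \tag{19}
$$
Suppose that $\mathbf n=F+o(1)$. Then (18) gives
$$
0\le\mathbf l(t)-\mathbf n(t)\le F(t')-F(t)+o(1).
$$
By (19) the right side is $o(\mathbf l(t))$, so $\mathbf l\sim F$. A second use of (19) gives $\limsup(\mathbf l-\mathbf n)\le c^2/4$.

Suppose instead that $\mathbf l=F+o(1)$. Then (18) and (19) give
$$
\mathbf l(t')-\mathbf n(t')\le\mathbf l(t')-\mathbf l(t)\le c^2/4+o(1).
$$
By continuity, $t'$ takes all sufficiently large values. □

### 9.6 Proof of Theorem 6

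We use hyperrectangles $\Theta=\{\sum_j\theta_j\varphi_j:|\theta_j|\le h_j\}$ with $h_j>0$ and $\sum_jh_j<\infty$. On such a class $Z$ is continuous, and $\widehat S$ clips each observed coefficient to its interval.

Consider a normal mean in $[-x,x]$ with unit variance. Let $\psi_0(x)$ be its minimax risk, $\psi_1(x)$ the maximal risk of clipping, and $\psi_2(x)=x^2/(1+x^2)$ the linear minimax risk. Risks on a hyperrectangle are additive, and $\psi_0(x)\asymp\min(x^2,1)$ (Donoho et al. 1990). Thus
$$
N=\sum_j\psi_0(h_j/\varepsilon),\qquad
\varepsilon^{-2}\widehat R=\sum_j\psi_1(h_j/\varepsilon),\qquad
L=\sum_j\psi_2(h_j/\varepsilon).
$$
Clearly $\psi_0\le\psi_1$. Also $\psi_0(x)<\psi_2(x)$ for $x>0$, because clipping the best linear rule strictly reduces its continuous risk on the compact interval.

If the mean equals $x\le1/8$, clipping returns $-x$ with probability greater than $3/8$. Hence $\psi_1(x)\ge3x^2/2$, and
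$$
\psi_1(x)-\psi_0(x)\ge x^2/2,\qquad 0<x\le1/8 . \tag{20}
$$

(i) Take $h_j=j^{-1/\gamma}$. Both $N(\varepsilon)$ and $\sum_{j:\,h_j\le\varepsilon/8}(h_j/\varepsilon)^2$ are of order $\varepsilon^{-\gamma}$. Now apply (20).

(ii) Choose $\varepsilon_0,\varepsilon_1,\dots>0$ with $\varepsilon_{i+1}\le\varepsilon_i/4$ and $h\ge2^{i+2}$ on $(0,\varepsilon_i]$. Set $h_j=\varepsilon_i/8$ for $2^i\le j<2^{i+1}$. Then
$$
N(\varepsilon_i)\le2^i+\frac1{64}\sum_{m\ge i}2^m16^{i-m}\le2^{i+1}.
$$
So $N\le2^{i+2}\le h$ on $[\varepsilon_{i+1},\varepsilon_i]$. At $\varepsilon=\varepsilon_i$, the $i$-th block gives
$$
\frac{\widehat R}R\ge1+\frac{\psi_1(1/8)-\psi_0(1/8)}2>1,\qquad
\frac LN\ge1+\frac{\psi_2(1/8)-\psi_0(1/8)}2>1 .\qquad\square
$$

### 9.7 Proof of Theorem 7

Write $t=|\ln\varepsilon|$. We have $u\sim t$ and, since $\beta<1$,
$$
(u\pm\ln t)^\beta=u^\beta+o(1),\qquad e^{-u}=\varepsilon e^{cu^\beta/2}. \tag{21}
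$$

*The linear risk.* Let $Q$ be the law of $\pm\Psi(\cdot-\tau)$ with an independent uniform sign and delay. Its mean is zero. Its covariance $\Sigma$ is diagonal in the trigonometric basis, with each $b_j^2$ occurring twice.

The filter $\Gamma=\Sigma(\Sigma+\varepsilon^2I)^{-1}$ commutes with shifts. Its risk under Gaussian noise is therefore constant on the support of $Q$, and equals its $Q$-average $\varepsilon^2\mathbf d(\Sigma/\varepsilon^2)$. By convexity of (6) in $S$, this is its maximal risk on $\Theta$. Lemma 2 now gives
$$
L(\varepsilon)=2\sum_{j\ge1}\frac{b_j^2}{b_j^2+\varepsilon^2}=2\,\mathbf E\,\mathbf m(t+\zeta),
$$
where $\mathbf P(\zeta\ge v)=(1+e^{2v})^{-1}$ and $\mathbf m(s)=\#\{j:b_j\ge e^{-s}\}$.

We have $\mathbf m(s)=\lfloor e^{cs^\beta}\rfloor$ for $s\ge0$, and $\mathbf m(s)=0$ for $s<0$. The ratio $\mathbf m(t+v)/e^{ct^\beta}$ tends to one for each $v$ and is at most $e^{c|v|^\beta}$. By dominated convergence, $L(\varepsilon)\sim2e^{ct^\beta}$.

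*The lower bound.* Take $s=te^{-u}$. By (21), $L(s)\sim2e^{cu^\beta}$ and
$$
\frac s{22\sqrt{1+L(s)}}\sim\frac{t\varepsilon}{22\sqrt2},
$$
which eventually exceeds $\varepsilon$. So (9) gives $N(\varepsilon)\ge L(s)\sim2e^{cu^\beta}$.

*The upper bound.* Let $P_m$ be the orthogonal projection onto the frequencies $1,\dots,m$. It has rank $2m$. Put
$$
U_m=\sup_{f\in\Theta}|Z(f-P_mf)|=\sqrt2\,\sup_\tau\Big|\sum_{j>m}b_j(\zeta_j\cos2\pi j\tau+\zeta_j'\sin2\pi j\tau)\Big|,
$$
where $\zeta_j,\zeta_j'$ are independent standard normal variables.

The part of the last sum with $p<j\le2p$ has variance at most $pb_p^2$ at each $\tau$. By Bernstein's inequality for trigonometric polynomials, its sup-norm is at most twice its maximum modulus on $16p$ equally spaced points. For $p\ge2$, its expected sup-norm is thus at most $Cb_p\sqrt{p\ln p}$. Since $b_{2p}/b_p\to0$, summation over $p=2^im$ gives, for large $m$,
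$$
\mathbf EU_m\le Cb_m\sqrt{m\ln m}.
$$
This tends to zero, so $Z$ is continuous.

If $f\in\Theta(S,r)$, then $Z(f-S)\le Z(P_m(f-S))+2U_m$. Hence
$$
\sqrt{D(r)}\le\sqrt{2m}+Cr^{-1}b_m\sqrt{m\ln m}.
$$
Choose $m=\lceil\exp\{c(u+\ln t)^\beta\}\rceil$ and $r=\varepsilon\sqrt m$. By (21), $m\sim e^{cu^\beta}$ and $b_m\le e^{-u}/t\le r/t$. Since $D$ is non-increasing,
$$
r_\varepsilon\le\max\big(r,\varepsilon\sqrt{D(r)}\big)\le\varepsilon\sqrt{2m}\Big(1+\frac{C\sqrt{\ln m}}t\Big)=(1+o(1))\,\varepsilon\sqrt{2m}.
$$
Theorem 2 gives $R\le\widehat R\le(2+o(1))\varepsilon^2e^{cu^\beta}$.

Finally, $t-u=cu^\beta/2$, so the mean value theorem yields
$$
\ln\frac LN=c(t^\beta-u^\beta)+o(1)=(1+o(1))\,\frac{c^2\beta}2\,t^{2\beta-1}+o(1).
$$
The three limits follow. □

## 10 Conclusion

Exact efficiency at almost parametric rates does not depend on the class being an ellipse. On a compact convex class, slow variation of $N$ makes least squares efficient and identifies the minimax risk through (5). No power bound on $N$ suffices for this conclusion.

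For linear estimators the corresponding statement stops earlier, at $\ln N\asymp|\ln\varepsilon|^{1/2}$. On this boundary the worst loss for regular $N$ is $e^{c^2/4}$, and a multi-path channel with unknown delays attains it.

## Auxiliary results

### Proof of Lemma 1

For given $\Pi$, $\varrho$ and $\varepsilon$, the process $z$ is a measurable function of the jumps of $y$. So observing $y$ is equivalent to observing the independent pair $(y-\varepsilon z,z)$. The law of $z$ does not depend on $S$, and averaging an estimator over $z$ does not increase its risk. This proves the first assertion.

In the Gaussian model one can add independent noise, so $R$ is non-decreasing. After a translation, assume that $0\in\Theta$. Then $N(\varepsilon)$ is the minimax risk at unit noise on the set $\Theta/\varepsilon$, which grows as $\varepsilon$ decreases. These two monotonicity properties imply continuity.

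By compactness, finite-rank projections approximate $\Theta$ uniformly, so $R\to0$. Proposition 3, applied to $k+1$ affinely independent points, gives $N>0$ and $\liminf_{\varepsilon\to0}N\ge k$ for every $k$. □

### Proof of Lemma 2

Take $\varepsilon=1$ and $\varkappa=0$. Let $Q$ have mean $x_0$ and covariance $\Sigma$, and put $B=(I+\Sigma)^{-1}$. The $Q$-average of (6) is minimized by $\Gamma=\Sigma B$ and $f_0=Bx_0$, and its minimum is $\mathbf d(\Sigma)$. Hence $L\ge\mathbf d(\Sigma_Q)$ for every $Q$.

As an infimum of weakly continuous functions, $\mathbf d(\Sigma_Q)$ is upper semicontinuous in $Q$. So it attains its maximum at some $Q$. For $S\in\Theta$, differentiation along $(1-a)Q+a\delta_S$ at $a=0$ gives
$$
\|B(S-x_0)\|^2-\operatorname{tr}B^2\Sigma\le0 .
$$
The risk of the above estimator at $S$ is therefore at most $\operatorname{tr}B^2\Sigma+\operatorname{tr}B^2\Sigma^2=\mathbf d(\Sigma)$. □

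### Gaussian process tools

Gaussian concentration, the comparison theorems, Sudakov's minoration and Dudley's theorem can be found in Ledoux and Talagrand (1991).

**Lemma 3** (Gordon 1985) *Let $K$ be a compact subset of the centred ball of radius $r$ in $\mathbb R^d$. Put $w_K=\mathbf E\max_{x\in K}\langle g,x\rangle$, where $g$ is standard normal. If $G$ is a $k\times d$ standard Gaussian matrix, then*
$$
\mathbf E\min_{|a|=1}\max_{x\in K}\langle a,Gx\rangle\ge w_K-r\sqrt k,\qquad
\mathbf E\max_{x\in K}|Gx|\le w_K+r\sqrt k .
$$

**Proof** Compare $\langle a,Gx\rangle$ with $\langle g,x\rangle+r\langle g',a\rangle$, where $g'$ is an independent standard normal vector in $\mathbb R^k$. The variances of their increments are, respectively,
$$
|x-x'|^2+\langle x,x'\rangle|a-a'|^2\qquad\text{and}\qquad|x-x'|^2+r^2|a-a'|^2 .
$$
The first is at most the second, with equality when $a=a'$. Gordon's min-max comparison and the Sudakov–Fernique inequality give the two bounds, since $\mathbf E|g'|\le\sqrt k$. □

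**Lemma 4** *For every $r>0$,*
$$
\sqrt{D(r)}\le C\sum_{i\ge0}2^{-i}\sqrt{m_i},\qquad m_i=\ln M(2^{-i}r,\,2^{-i-1}r).
$$
*If the series converges, then $Z$ is continuous.*

**Proof** A maximal separated set is a net. By induction, $\Theta(S,r)$ is covered by at most $\exp(\sum_{i<j}m_i)$ balls of radius $2^{-j}r$ with centres in $\Theta$. Dudley's entropy bound gives
$$
w(r)\le Cr\sum_{j\ge1}2^{-j}\Big(\sum_{i<j}m_i\Big)^{1/2}\le Cr\sum_{i\ge0}2^{-i}\sqrt{m_i}.
$$
Finitely many sets $\Theta(S,r)$ cover $\Theta$. If the series converges, the entropy integral of $\Theta$ is therefore finite, and Dudley's theorem gives a continuous version. □
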